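\documentclass{article}
\usepackage{times}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\relu}[1]{\left[#1\right]_+}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\rank}{rank}

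\title{Same Preactivations, Different Data:\\ A Short Proof that KKT Sets Can Lie Arbitrarily Far\\ from the Training Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several attacks recover training examples by solving the KKT equations that a trained neural network satisfies. Refael, Smorodinsky, Lindenbaum and Safran proved that, for a 2-layer ReLU network whose training data does not span the input space, these equations also have solutions that lie on the margin and are arbitrarily far from the data. Their proof goes through the piecewise-linear structure of the network and the repeated use of a splitting lemma. We prove their theorem in full in one paragraph, with no auxiliary lemmas. We keep their idea of replacing each example by two, and verify it by one substitution into the stationarity equation, using only the fact that the gradient of the first layer is an outer product with the input. Since activation patterns play no role, the argument applies to any depth and any activation. When the first layer is narrower than the input, it also applies to approximate KKT points, with no assumption on the data and no loss in accuracy.
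\end{abstract}

\section{Introduction}

The weights of a trained classifier can reveal the examples on which it was trained. A prominent demonstration is due to \citet{haim2022}, whose attack was later extended by \citet{buzaglo2023}. It starts from the implicit bias of gradient flow, which drives a homogeneous network toward the direction of a KKT point of a maximum-margin problem \citep{lyu2020,ji2020}. At such a point the weights are a linear combination of the gradients at the training examples. The attacker treats this relation as a system of equations in which the examples are the unknowns.

\citet{refael2025} showed that solving this system need not bring the attacker anywhere near the data. Their main theorem (Theorem~4 there\footnote{Statement numbers refer to the arXiv version of September 2025.}) concerns a 2-layer ReLU network whose training set lies in a proper linear subspace. It asserts that the system has exact solutions at arbitrarily large distance from the training set, consisting entirely of points on the margin.

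Their proof is organized around activation patterns. The parameter gradient is affine in the input on each region with a fixed pattern (Lemma~10), so an example can be split into two within its region (Lemma~3). After expanding the weights in terms of the data (Lemma~11), they check that moving orthogonally to the data preserves the margin (Lemma~12) and the pattern (Lemma~13). They then split the examples one at a time and compute the resulting distances. The statement of the theorem, however, does not mention activation patterns, which suggests the following question:
\begin{quote}
\textit{How much of the structure of a ReLU network is needed to produce distant solutions of its KKT equations?}
\end{quote}

We show that it is enough to know that the network begins by multiplying its input by a trained matrix $\bW$. An example $\bx$ then enters the stationarity equation in only two ways: through $\bW\bx$, and as one linear factor. Hence, if $\bW\bnu=\mathbf{0}$, the gradient at $\bx$ is the average of the gradients at $\bx+t\bnu$ and $\bx-t\bnu$, for every $t$. There is no region to stay inside, and what the network does after its first layer is irrelevant.

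After listing our contributions and the related literature, we fix notation in Section~\ref{sec:background}. Section~\ref{sec:results} states the results and Section~\ref{sec:summary} discusses their scope. The complete proof of the main theorem is Appendix~\ref{app:main}.

\paragraph{Our contribution.} The theorem, and the idea of moving two copies of each example in opposite directions orthogonal to the data, belong to \citet{refael2025}. What we add is a simpler proof and its consequences.
\begin{itemize}
    \item In Subsection~\ref{sec:exact}, we obtain their theorem (Theorem~\ref{thm:main}) without activation patterns, piecewise linearity, a splitting lemma or iteration. The proof allows examples at the kinks of the ReLUs and arbitrary examples off the margin, and it relies on no outside result. We also show that the doubling of the examples cannot be avoided in general (Proposition~\ref{prop:doubling}).
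    \item In Subsection~\ref{sec:beyond}, we apply the same argument to arbitrary networks with a fully connected first layer, and to approximate KKT points (Theorem~\ref{thm:general}).
\end{itemize}

\subsection*{Additional related work}

\paragraph{Identifiability of the training set.} \citet{runkel2024} found empirically that reconstruction can return plausible images that were never used in training. \citet{shen2026} give conditions under which the KKT equations do determine the data, for polynomial activations. They also use a symmetric split with halved multipliers, as a step of a reconstruction algorithm. Local families of alternative solutions are obtained by counting dimensions, under rank conditions, by \citet{tansley2026wd} for analytic activations with weight decay and by \citet{habani2026} for the $\ell_\infty$ margin. These local results do not give solutions at arbitrary distance. The only earlier proof of Theorem~\ref{thm:main} that we know is the one in \citep{refael2025}.

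\paragraph{The gradient of the first layer.} The outer-product form of the gradient of a fully connected layer is a standard part of backpropagation, and gradient-leakage attacks exploit it \citep{zhu2021}. It is also known to confine the learned part of the first layer to the span of the data. This appears as Lemma~11 of \citep{refael2025} for KKT points, in \citet{melamed2023} for training trajectories, and in \citep{tansley2026eff,tansley2026wd} as a way to narrow an attacker's search. We use the formula once for this known purpose, and a second time to replace the analysis of activation regions.

\section{Preliminaries, background and notation}\label{sec:background}

\paragraph{Notation and terminology.} The training set is $S=\{\bx_1,\dots,\bx_n\}\subset\real^d$, with labels $y_i\in\{-1,1\}$. Norms are Euclidean, $\diam S\coloneqq\max_{i,l}\|\bx_i-\bx_l\|$, and $d(A,B)$ is the smallest distance between a point of $A$ and a point of $B$. A 2-layer ReLU network of width $k$ is
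\[
    \Phi(\btheta;\bx)=\bv^\top\relu{\bW\bx+\bb},\qquad \btheta=(\bW,\bb,\bv)\in\real^{k\times d}\times\real^k\times\real^k,
\]
where $\relu{z}=\max(0,z)$ acts coordinatewise. We write $\bw_j^\top$ for the rows of $\bW$. Differentiating in the three blocks gives
\begin{equation}\label{eq:grad}
    \nabla_{\btheta}\Phi(\btheta;\bx)=\bigl(\ba\,\bx^\top,\ \ba,\ \bh\bigr),\qquad \ba=\bv\odot\sigma'(\bW\bx+\bb),\qquad \bh=\relu{\bW\bx+\bb}.
\end{equation}
Here $\odot$ is the coordinatewise product, $\sigma'(z)=1$ for $z>0$, and $\sigma'(z)=0$ for $z<0$. As in \citep{refael2025}, $\sigma'(0)$ may be any number in $[0,1]$, chosen separately for each example and neuron. Our proofs only copy these choices from old points to new ones, so they are equally valid if $\sigma'(0)$ is fixed in advance.

\paragraph{Preliminaries.} We call $\btheta$ a \emph{KKT point} for $S$, with margin $p>0$, if there are multipliers $\lambda_1,\dots,\lambda_n$ such that
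\begin{align}
    &\btheta=\sum_{i=1}^n\lambda_iy_i\nabla_{\btheta}\Phi(\btheta;\bx_i), &&\text{(stationarity)}\label{eq:stationary}\\
    &y_i\Phi(\btheta;\bx_i)\ge p\ \text{ and }\ \lambda_i\ge0\ \text{ for all } i, &&\text{(feasibility)}\label{eq:feasible}\\
    &\lambda_i=0\ \text{ unless }\ y_i\Phi(\btheta;\bx_i)=p. &&\text{(complementary slackness)}\label{eq:slack}
\end{align}
These are the first-order conditions for minimizing $\frac12\|\btheta\|^2$ subject to $y_i\Phi(\btheta;\bx_i)\ge p$; the usual normalization is $p=1$. A point $\bx$ is \emph{on the margin} if $|\Phi(\btheta;\bx)|=p$. The convergence results of \citep{lyu2020,ji2020} explain why KKT points are of interest, but are not used below.

\section{Distant solutions of the reconstruction problem}\label{sec:results}

\paragraph{Framework.} We work in the setting of \citep{refael2025}. The attacker sees the architecture and $\btheta$, and knows neither the examples nor their number. Having no prior on the data, the attacker searches over points $\bz_l$, labels $y'_l\in\{-1,1\}$ and multipliers $\mu_l$ to minimize
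\[
    L_{\mathrm{KKT}}\coloneqq\gamma_1\Bigl\|\btheta-\sum_{l=1}^m\mu_ly'_l\nabla_{\btheta}\Phi(\btheta;\bz_l)\Bigr\|+\gamma_2\sum_{l=1}^m\max\{-\mu_l,0\},\qquad \gamma_1,\gamma_2>0.
\]

\begin{definition}[KKT set \citep{refael2025}]
A set $\{\bz_1,\dots,\bz_m\}$ is a \emph{KKT set} if $L_{\mathrm{KKT}}=0$ for some labels and multipliers. Equivalently, $\btheta=\sum_l\mu_ly'_l\nabla_{\btheta}\Phi(\btheta;\bz_l)$ with all $\mu_l\ge0$.
\end{definition}

\subsection{Exact KKT points}\label{sec:exact}

We begin with the main theorem. Its authors note that examples off the margin may be disregarded, and we include this strengthening in the statement. Both results of this subsection are proved in Appendix~\ref{app:exact}.

\begin{theorem}[\citet{refael2025}, Theorem~4]\label{thm:main}
Let $\Phi(\btheta;\cdot)$ be a 2-layer ReLU network, and let $\btheta$ be a KKT point for $S\subset\real^d$ with margin $p$. Suppose that $\spn S\subsetneq\real^d$, or merely that the points of $S$ on the margin do not span $\real^d$. Then for every $r>0$ there is a KKT set $S_r$ with $d(S,S_r)>r$ such that $|\Phi(\btheta;\bz)|=p$ for all $\bz\in S_r$.
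\end{theorem}

The proof uses the first block of the stationarity equation, $\bW=\sum_i\lambda_iy_i\ba_i\bx_i^\top$, twice. Multiplying it by a vector $\bnu$ orthogonal to the data gives $\bW\bnu=\mathbf{0}$. Writing each $\bx_i$ in it as the midpoint of $\bx_i\pm t\bnu$ turns it into the corresponding equation for the new points. The other blocks and the output see the input only through $\bW\bx$, so they need no separate calculation.

One might hope to simplify further by moving each example without duplicating it. A common translation by $t\bnu$ fails when $\bb\ne\mathbf{0}$, since it adds $t\,\bb\bnu^\top$ to the right-hand side of the first block. In fact no construction of this kind can prove the theorem.

\begin{proposition}[Doubling is needed]\label{prop:doubling}
There are a set $S\subset\real^2$ with $\spn S\subsetneq\real^2$ and a 2-layer ReLU network at a KKT point for $S$, such that every KKT set that lies on the margin and is disjoint from $S$ has at least $2|S|$ points.
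\end{proposition}

\subsection{Beyond two layers and exact KKT points}\label{sec:beyond}

We now let $\btheta=(\bW,\bxi)$, where $\bW\in\real^{k\times d}$ and $\bxi$ collects all other parameters, and consider any network of the form $\Phi(\btheta;\bx)=f(\bW\bx,\bxi)$. The chain rule gives
\begin{equation}\label{eq:grad_general}
    \nabla_{\btheta}\Phi(\btheta;\bx)=(\ba\,\bx^\top,\ \bg),\qquad\text{where }(\ba,\bg)=\nabla f(\bW\bx,\bxi).
\end{equation}
Where $f$ is not differentiable, we take Equation~\ref{eq:grad_general} as the meaning of the gradient, with $(\ba,\bg)$ drawn from a prescribed set that depends only on $(\bW\bx,\bxi)$. This covers backpropagation and the convention of Section~\ref{sec:background}; Remark~\ref{rem:clarke} treats Clarke subgradients. We use the following relaxation of the KKT conditions.

\begin{definition}[$(\varepsilon,\delta)$-KKT set \citep{lyu2020,refael2025}]\label{def:approx}
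A labeled set $S$ is an \emph{$(\varepsilon,\delta)$-KKT set} with margin $p>0$ if there are $\lambda_1,\dots,\lambda_n\ge0$ such that
\[
    \Bigl\|\btheta-\sum_{i=1}^n\lambda_iy_i\nabla_{\btheta}\Phi(\btheta;\bx_i)\Bigr\|\le\varepsilon,
\]
and every $i$ satisfies $y_i\Phi(\btheta;\bx_i)\ge p$ and $\lambda_i\bigl(y_i\Phi(\btheta;\bx_i)-p\bigr)\le\delta$.
\end{definition}

The next theorem is proved in Appendix~\ref{app:beyond}.

\begin{theorem}\label{thm:general}
Let $\Phi(\btheta;\bx)=f(\bW\bx,\bxi)$, and let $S$ be an $(\varepsilon,\delta)$-KKT set with margin $p$, where $\varepsilon,\delta\ge0$. Suppose that either
\begin{enumerate}
    \item[(i)] $\rank\bW<d$, which always holds if $k<d$; or
    \item[(ii)] $\varepsilon=0$ and the points with $\lambda_i>0$ do not span $\real^d$.
\end{enumerate}
Then for every $r>0$ there is an $(\varepsilon,\delta)$-KKT set $S_r$ with margin $p$ and $d(S,S_r)>r$, on which the network takes the same values as on $S$.
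\end{theorem}

This includes activations such as $z\mapsto z^3$, for which the network has no linear regions to split within. Case (i) includes the 3-layer CIFAR architecture of \citet{haim2022}, where $d=3072$ and $k=1000$, which \citep{refael2025} examines experimentally.

\section{Summary and discussion}\label{sec:summary}

The distant KKT sets of \citet{refael2025} come from the kernel of the first layer. Once stationarity is written in matrix form, their existence follows from one multiplication and one substitution, and depth and piecewise linearity have no bearing on it.

The argument needs $\bW\bnu$ to vanish exactly. It therefore does not replace the bounded-distance results of \citep{refael2025} (Theorems~5, 8 and~9 there), which allow $\bW$ to have full column rank and for which activation regions do matter. Moreover, the existence of distant solutions is not a privacy guarantee: the new points have the same images under $\bW$ as the examples they replace, and the midpoint of each pair is a training example. It would be interesting to characterize when these images are themselves determined by the KKT equations of a ReLU network.

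\appendix

\section{Proofs for Subsection~\ref{sec:exact}}\label{app:exact}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $I=\{i:\lambda_i>0\}$, which is nonempty because $p>0$ forces $\btheta\ne\mathbf{0}$. The points $\bx_i$ with $i\in I$ are on the margin by Equation~\ref{eq:slack}, so some unit vector $\bnu$ is orthogonal to all of them. By Equation~\ref{eq:grad}, stationarity reads
\begin{equation}\label{eq:matrix}
    (\bW,\bb,\bv)=\sum_{i\in I}\lambda_iy_i\bigl(\ba_i\bx_i^\top,\ \ba_i,\ \bh_i\bigr).
\end{equation}
Multiplying the first block by $\bnu$ gives $\bW\bnu=\mathbf{0}$. Fix $t>r+\diam S$, put $\bx_i^\pm=\bx_i\pm t\bnu$ for $i\in I$, and let $S_r$ consist of these $2|I|$ distinct points. Since $\bW\bx_i^\pm=\bW\bx_i$, the points $\bx_i^\pm$ have the same output as $\bx_i$, so they are on the margin, and the vectors $\ba_i,\bh_i$ serve for them too in Equation~\ref{eq:grad}. Substituting $\bx_i=\frac12(\bx_i^++\bx_i^-)$ into Equation~\ref{eq:matrix} therefore gives
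\[
    \btheta=\sum_{i\in I}\frac{\lambda_i}{2}\,y_i\Bigl(\nabla_{\btheta}\Phi(\btheta;\bx_i^+)+\nabla_{\btheta}\Phi(\btheta;\bx_i^-)\Bigr),
\]
so $S_r$ is a KKT set. Finally, $\|\bx_i^\pm-\bx_l\|\ge t-\|\bx_i-\bx_l\|>r$ for all $i\in I$ and $\bx_l\in S$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:doubling}}

\begin{proof}
Take $\bx_1=(2,0)$ and $\bx_2=(-2,0)$, with $y_1=1$ and $y_2=-1$. For $j=1,2$, set $\bw_j=\bx_j$, $b_j=1$, $v_j=\sqrt5\,y_j$ and $\lambda_j=1/\sqrt5$. Neuron $j$ has preactivation $5$ at $\bx_j$ and $-3$ at the other example. Stationarity thus amounts to $(\bw_j,b_j,v_j)=\lambda_jy_j(v_j\bx_j,v_j,5)$, which holds, and $\btheta$ is a KKT point with margin $p=5\sqrt5$. (Dividing $\btheta$ by $\sqrt p$ gives an example with margin $1$.)

The output $\Phi(\btheta;(s,u))=\sqrt5\,\bigl(\relu{1+2s}-\relu{1-2s}\bigr)$ is strictly increasing in $s$. The margin therefore consists of the two lines $\ell_j=\{\bx_j+(0,u):u\in\real\}$, and only neuron $j$ is active on $\ell_j$. For a KKT set $\{\bz_l\}$ on the margin, stationarity in $(\bw_j,b_j)$ reads
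\[
    (\bx_j,1)=\sum_{l:\ \bz_l\in\ell_j}\mu_ly'_lv_j\,(\bz_l,1).
\]
This sum cannot be empty. If it has a single term, the last coordinate forces the coefficient to be $1$, and then $\bz_l=\bx_j$. A set disjoint from $S$ must therefore have at least two points on each line.
\end{proof}

\section{Proofs for Subsection~\ref{sec:beyond}}\label{app:beyond}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
There is a unit vector $\bnu$ with $\bW\bnu=\mathbf{0}$. In case (i) this is immediate. In case (ii) we have $\bW=\sum_i\lambda_iy_i\ba_i\bx_i^\top$, and we take $\bnu$ orthogonal to the points with $\lambda_i>0$.

Fix $t>r+\diam S$, and let $S_r$ consist of the points $\bx_i^\pm=\bx_i\pm t\bnu$ for $i=1,\dots,n$, with labels $y_i$ and multipliers $\lambda_i/2$. These points are distinct because $2t>\diam S$, and $d(S,S_r)\ge t-\diam S>r$. Since $\bW\bx_i^\pm=\bW\bx_i$, we have $\Phi(\btheta;\bx_i^\pm)=\Phi(\btheta;\bx_i)$, and we may use the pair $(\ba_i,\bg_i)$ of $\bx_i$ at both new points. Equation~\ref{eq:grad_general} gives
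\[
    \tfrac12\nabla_{\btheta}\Phi(\btheta;\bx_i^+)+\tfrac12\nabla_{\btheta}\Phi(\btheta;\bx_i^-)=(\ba_i\bx_i^\top,\ \bg_i)=\nabla_{\btheta}\Phi(\btheta;\bx_i).
\]
In Definition~\ref{def:approx}, the stationarity residual and the values $y_i\Phi$ are thus unchanged, and each product $\lambda_i(y_i\Phi-p)$ is halved.
\end{proof}

\begin{remark}\label{rem:clarke}
Theorem~\ref{thm:general} also holds if $f$ is locally Lipschitz and gradients are understood as elements of the Clarke subdifferential of $\Phi(\,\cdot\,;\bx)$. For a linear map $L$, the chain rule \citep[Theorem~2.3.10]{clarke1983} states that $\partial(f\circ L)(\btheta)\subseteq L^\top\partial f(L\btheta)$, with equality if $L$ is onto. Take $L(\bW,\bxi)=(\bW\bx,\bxi)$, which is onto when $\bx\ne\mathbf{0}$. By the inclusion, the subgradient used at $\bx_i$ has the form $(\ba_i\bx_i^\top,\bg_i)$ with $(\ba_i,\bg_i)\in\partial f(\bW\bx_i,\bxi)$. Choose $t$ large enough that every $\bx_i^\pm$ is nonzero. By the equality, $(\ba_i(\bx_i^\pm)^\top,\bg_i)$ is then a subgradient at $\bx_i^\pm$, as the proof requires.
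\end{remark}

\end{document}
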